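# Exact minimax gains from local sparsity and hierarchy in a partially functional quantile interaction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null regions and the "main effect, interaction" hierarchy are believed to make functional regression more reliable. We determine by how much, in the quantile interaction model of Liang, Zhang and Ma. Our targets are the regional effects $\int_I\beta_k$. For covariate curves analytic in a strip, their minimax error is ordinarily logarithmic. We prove that it becomes $n^{-\theta/2+o(1)}$ when $I$ is delimited by null intervals of the main effect, and we identify $\theta$ as a critical value of a harmonic measure. Exact exponents are also obtained for entire curves and for arbitrary weighted integrals of the slopes. For monotone spectral densities, regional effects are root-$n$ estimable if and only if Krein's logarithmic integral converges. One procedure attains these rates without knowing the null region or the covariance. It needs no error moments and no minimum signal condition, and its guarantees are uniform over the interactions. Without the hierarchy, the gain for interactions disappears.

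## 1. Introduction

A slope function is locally sparse if it vanishes on subintervals of its domain. Estimators that produce such null regions exist for mean regression [2–4] and quantile regression [1, 5]. Liang, Zhang and Ma [1] added interactions between the curve and scalar covariates. An interaction may then be nonzero only where the main effect is, which is a functional version of the parametric hierarchy [6]. Their simulations suggest that both structures help.

The available theory does not say how much they help. To our knowledge, no result shows that null regions improve a minimax rate in the ill-posed functional model. The rate in [1] rests on an eigenvalue condition that excludes ill-posedness (Section 2.4). For very smooth curves, the slopes themselves admit only logarithmic rates, even when the null region is known.

We find the gain in the quantities that one reports after selecting regions. The *regional effect* $\int_I\beta_0$ is the change in the conditional quantile when the curve rises by one unit on $I$, and $\int_I\beta_k$ measures how the $k$th covariate modifies that change. Linear functionals of an unrestricted slope were studied in [7, 8]. With exponentially decaying covariance eigenvalues, the optimal rate for such averages is logarithmic [8].

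This study makes four contributions. First, for any identifiable covariance, we construct a procedure that essentially matches an oracle who knows an arbitrarily small neighborhood of the support. Second, as the main result, we compute the exact minimax exponent for analytic curves. Third, we characterize root-$n$ estimability. Fourth, we show that the gain requires the null intervals and the hierarchy, and that linear smoothers cannot adapt to it.

The closest statistical result that we know concerns a different model. Aragam and Tai [9] showed that learning the two components of a Gaussian convolution mixture with separated mixing supports takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ observations. Their constants do not match, and their upper bound needs a wide separation. Our entire case has this order, with the exact constant for every separation.

Several ideas below are borrowed. They are the modulus of continuity [10], Lepski's comparison of nested estimators [11], and Powell's kernel estimate of the Hessian [12]. The analysis draws on Bernstein–Walsh approximation [13], including its known proof by $\bar\partial$ estimates, and on the role of harmonic measure in analytic continuation [14].

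Section 2 gives the model, the procedure and the theorems. Section 3 has examples and Section 4 concludes. Proofs are in the Appendix.

## 2. Methods

### 2.1 Data and model settings

We observe $n$ independent copies of $(X,z,y)$, where $z=(z_0,\dots,z_q)$, $z_0=1$, $q$ is fixed, and
$$y=\sum_{k=0}^q z_k\Big\{\int_0^1X(t)\beta_k(t)\,dt+\gamma_k\Big\}+\epsilon,\qquad \Pr(\epsilon\le0\mid X,z)=\tau .$$
This is the model of [1] with an intercept. The hierarchy says that $\operatorname{supp}\beta_k\subset\operatorname{supp}\beta_0$ for all $k$.

Let $H$ be the Sobolev space $H^r[0,1]$ for an integer $r\ge1$. The parameter $\psi=(\beta_0,\dots,\beta_q,\gamma_0,\dots,\gamma_q)$ lies in the ball $\mathcal B$ of known radius $R$ in $\mathcal K=H^{q+1}\times\mathbb R^{q+1}$. Write the model as $y=\langle\phi,\psi\rangle+\epsilon$, where $\phi=\phi(X,z)\in\mathcal K$, and put
$$\Sigma=E(\phi\otimes\phi),\qquad \|\psi\|_\Sigma^2=E\langle\phi,\psi\rangle^2,\qquad \|\beta\|_\Gamma^2=E\Big(\int X\beta\Big)^2 .$$
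For $A\subset[0,1]$, let $A^\delta$ be its closed $\delta$-neighborhood in $[0,1]$. Let $H(A)$ and $\mathcal K(A)$ be the subspaces whose slopes vanish outside $A$.

Our targets are $L(\psi)=\int w\beta_k$, with $w\in L^2[0,1]$ and $k\in\{0,\dots,q\}$. Regional effects correspond to $w=1_I$ for a nondegenerate closed interval $I$.

### 2.2 Estimation

Split the sample into three nearly equal parts, with empirical averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\rho_\tau(u)=u(\tau-1\{u<0\})$.

**Step 1.** Put $Q(\psi)=\mathbb P_1\rho_\tau(y-\langle\phi,\psi\rangle)$, $\hat\Sigma=\mathbb P_1(\phi\otimes\phi)$ and $\hat d=\operatorname{tr}\{\hat\Sigma(\hat\Sigma+n^{-1})^{-1}\}$. Form the confidence set
$$\mathcal C=\{\psi\in\mathcal B:\ Q(\psi)\le \min_{\mathcal B}Q+\hat d\,n^{-1}\log n\}.$$

**Step 2.** Let $\hat A$ be the set of points at which the main effect of every member of $\mathcal C$ is nonzero. Put $A_1=[0,1]$ and $A_j=\hat A^{1/j}$ for $2\le j\le n$.

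**Step 3.** Take the largest $j$ for which $\mathcal C\cap\mathcal K(A_j)$ is nonempty. Let $\hat\psi$, with slopes $\hat\beta_k$, be the element of smallest norm in this set.

These steps suffice for the optimal exponents. The root-$n$ rate needs a correction.

**Step 4.** With $a_n=n^{-1/4}$, put
$$\hat J=\mathbb P_2\big[(2a_n)^{-1}1\{|y-\langle\phi,\hat\psi\rangle|\le a_n\}\,\phi\otimes\phi\big].$$
Let $u_j\in\mathcal K(A_j)$ solve $\langle(\hat J+n^{-1})u_j,h\rangle=L(h)$ for all $h\in\mathcal K(A_j)$. Set $s_j=L(u_j)^{1/2}$ and
$$T_j=L(\hat\psi)+\mathbb P_3\big[\langle\phi,u_j\rangle(\tau-1\{y\le\langle\phi,\hat\psi\rangle\})\big].$$
Let $\Pi_j$ be the projection of $\mathbb R$ onto the interval $\mathcal I_j$ with center $T_j$ and radius $n^{-1/2}s_j\log(e+s_j)$. The corrected estimator is $\hat L=\Pi_1\circ\cdots\circ\Pi_n(0)$.

### 2.3 Computation

Every optimization above is convex. In particular, $t\in\hat A$ exactly when the constraint $\beta_0(t)=0$ raises the minimum of $Q$ above the threshold of Step 1. Step 4 requires only linear equations.

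To report a fit that obeys the hierarchy exactly, add $n^{-1}\sum_{k\ge1}U_k\hat\beta_k$ to $\hat\beta_0$, with independent $U_k$ uniform on $[0,1]$. Almost surely, the new main effect is nonzero at every rational point where some interaction is nonzero. The change has norm $O(1/n)$ and creates no new support, so Theorem 1(1) below remains true.

### 2.4 Theoretical properties

Constants $c,C>0$ do not depend on $n$. Write $\mathcal F\beta(\lambda)=\int\beta(t)e^{i\lambda t}dt$.

**Condition 1.** Given $(X,z)$, the error has a density $p$ with $p(0)\ge c_1$, $p\le C_1$ and Lipschitz constant at most $C_1$. The constants are such that some normal law qualifies.

**Condition 2.** $E(|z|^2\int X^2)<\infty$, and $E\langle\phi,\psi\rangle^4\le C\|\psi\|_\Sigma^4$ on $\mathcal K$.

**Condition 3.** $\|\psi\|_\Sigma^2\asymp\sum_k(\|\beta_k\|_\Gamma^2+\gamma_k^2)$ on $\mathcal K$, and $\|\beta\|_\Gamma>0$ for $\beta\ne0$.

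**Condition 4.** $\|\beta\|_\Gamma^2\asymp\int|\mathcal F\beta|^2f\,d\lambda$ on $H$, where $f\ge0$ is even, bounded, integrable and nonincreasing on $[0,\infty)$.

Condition 1 allows heteroscedastic and Cauchy errors. Conditions 2–4 hold, for example, when $X$ is a centered stationary Gaussian process with spectral density $f$, and $(z_1,\dots,z_q)$ is independent of $X$ with finite fourth moments and nonsingular covariance.

Our Condition 3 replaces Condition 3 of [1], which asks the Gram matrix of about $M_n$ B-spline scores to have all eigenvalues of order $M_n^{-1}$. By Cauchy–Schwarz, $\sum_j(\int XB_j)^2\le CM_n^{-1}\int X^2$. For curves bounded in $L^2$, the smallest eigenvalue is therefore $O(M_n^{-2})$, and that requirement fails as $M_n\to\infty$.

Fix any main effect $\beta^\circ\neq0$ with $\|\beta^\circ\|_H<R$, and let $S$ be its support. Define
$$\Theta_n=\{\psi\in\mathcal B:\ \operatorname{supp}\beta_k\subset\operatorname{supp}\beta_0\subset S\text{ for all }k,\ \ \|\beta_0-\beta^\circ\|_\Gamma\le1/\log n\}.$$
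The function $\beta^\circ$ may be arbitrarily flat at the boundary of $S$, and the interactions may be arbitrarily weak. All probability statements are uniform over $\Theta_n$ and the error laws of Condition 1.

The *minimax error* $\mathcal R_n(w)$ is the infimum of those $\varepsilon$ for which some estimator $\tilde L$ has $\Pr(|\tilde L-L(\psi)|>\varepsilon)\le1/4$ uniformly. That estimator may know $S$ and the law of $(X,z)$, whereas our procedure knows neither. Finally, put $d_n=\operatorname{tr}\{\Sigma(\Sigma+n^{-1})^{-1}\}$ and
$$\omega_n(w,A)=\sup\Big\{\Big|\int w\beta\Big|:\ \beta\in H(A),\ \|\beta\|_H^2+n\|\beta\|_\Gamma^2\le1\Big\}.$$

**Theorem 1.** *Assume Conditions 1–3 and fix $\delta>0$.*

1. *With probability tending to one, $\hat\psi\in\mathcal K(S^\delta)$ and, simultaneously for all $w$ and $k$,*
$$\Big|\int w(\hat\beta_k-\beta_k)\Big|\le C(d_n\log n)^{1/2}\,\omega_n(w,S^\delta).$$
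2. *For each $w$, we have $\hat L-L(\psi)=O_p\{n^{-1/2}+\omega\log(e+\sqrt n\,\omega)\}$, where $\omega=\omega_n(w,S^\delta)$.*
3. *$\mathcal R_n(w)\ge c\,\omega_n(w,S)$.*

We next evaluate these bounds for analytic curves, when $S$ is a finite union of intervals. In each of two cases we define a domain $\Omega\subset\mathbb C$, a potential $V=V_S$ and a scale $N_n$.

**(a) Curves analytic in a strip.** Suppose that $\log(1/f(\lambda))/(2\lambda)\to b\in(0,\infty)$ as $\lambda\to\infty$. Let $\Omega=\{|\operatorname{Im}\zeta|<b\}$. Let $V$ be the harmonic measure of $\partial\Omega$ in $\Omega\setminus S$. This is the bounded harmonic function with boundary values $0$ on $S$ and $1$ on $\partial\Omega$. Put $\bar V=1$ and $N_n=\frac12\log n$.

**(b) Entire curves.** Suppose that $\log\log(1/f(\lambda))/\log\lambda\to\nu\in(1,\infty]$, where $\nu=\infty$ includes compactly supported $f$. Let $\Omega=\mathbb C$, and let $V$ be the Green function of $\mathbb C\setminus S$ with pole at infinity. Put $\bar V=\infty$, $\nu^*=(1-1/\nu)^{-1}$ and $N_n=\nu^*\log n/(2\log\log n)$.

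We say that $I$ *splits* $S$ if its boundary relative to $[0,1]$ misses $S$, and both $S\cap I$ and $S\setminus I$ are nonempty. A *separating gap* is an interval between two consecutive components of $S$, one inside $I$ and one outside. Define
$$\theta_I=\min_{\text{separating gaps }G}\ \max_{t\in G}V(t)\ \in(0,\bar V).$$
For a general weight, let $\theta(w)$ be the supremum of those $s\in(0,\bar V)$ for which $w$ agrees almost everywhere on $S$ with a function holomorphic on $\{V<s\}$. Set $\theta(w)=0$ if there is no such $s$.

**Theorem 2.** *Assume Conditions 1–4 and case (a) or (b), with $S$ a finite union of intervals.*

1. *If $I$ splits $S$, then*
$$\mathcal R_n(1_I)=\exp\{-(\theta_I+o(1))N_n\},$$
*and the same formula holds for $\omega_n(1_I,S)$. The estimator $\int_I\hat\beta_k$ attains this rate, in the sense that its error is $O_p(e^{-sN_n})$ for every $s<\theta_I$.*
2. *If $w$ is not almost everywhere zero on $S$, then*
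$$\liminf_{n\to\infty}N_n^{-1}\log\{1/\omega_n(w,S)\}=\theta(w).$$
*No estimator has error $O_p(e^{-sN_n})$ with $s>\theta(w)$. If $w$ is real analytic on some $S^\delta$, then $\int w\hat\beta_k$ has this error for every $s<\theta(w)$.*

In case (a), the rate for a regional effect is thus $n^{-\theta_I/2+o(1)}$. The exponent does not depend on $r$, $\tau$, $q$ or $k$. If $x$ is holomorphic on $\Omega$, the proof gives $\theta(x1_I)\ge\theta_I$. The contribution of a region to the prediction at such a curve is therefore estimated at least as fast.

The next theorem places no restriction on the number of components of $S$.

**Theorem 3.** *Assume Conditions 1–4, and let $I$ split $S$. Then $\mathcal R_n(1_I)=O(n^{-1/2})$ if and only if*
$$\int\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda>-\infty. \tag{1}$$
*In that case $\hat L-\int_I\beta_k=O_p(n^{-1/2})$.*

Inequality (1) is Krein's condition that a stationary process cannot be linearly predicted without error from its past. It allows severely ill-posed designs such as $f(\lambda)=e^{-|\lambda|^\alpha}$ with $\alpha<1$.

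**Theorem 4.** *Assume Conditions 1–4.*

1. *Let $t_0\in(0,1)$ be an endpoint of $I$. Suppose that $t_0$ is interior to $S$, or that $k\ge1$ and $\Theta_n$ is enlarged by waiving the hierarchy on a fixed neighborhood of $t_0$. Then $\mathcal R_n(1_I)$ is not $O(n^{-1/2})$. If $f(\lambda)\le Ce^{-|\lambda|^\alpha}$ with $0<\alpha<1$, then $\mathcal R_n(1_I)\ge c(\log n)^{-(r+1)/\alpha}$.*
2. *Under that bound on $f$, the minimax $L^2$ error for $\beta_k$ over $\Theta_n$ is at least $c(\log n)^{-r/\alpha}$.*
3. *In case (a), let $S'\subsetneq S$ be two supports, both finite unions of intervals split by $I$, and let $k\ge1$. No estimator $\sum_ia_iy_i$, with weights depending only on the covariates, attains the rate of Theorem 2(1) for both supports.*

The bound on $f$ in parts (1) and (2) holds in cases (a) and (b). Part (1) shows what the hierarchy does. It transfers the null region learned from the main effect to interactions that are too weak to reveal their own.

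## 3. Examples

**An explicit bound.** In case (a), let a separating gap have length $\ell$ and midpoint $x_0$. Slit $\Omega$ along the real axis outside this gap. The harmonic measure of $\partial\Omega$ in the slit strip is
$$\frac2\pi\operatorname{Re}\arccos\frac{\cosh\{\pi(\zeta-x_0)/(2b)\}}{\cosh\{\pi\ell/(4b)\}},$$
and by the maximum principle it is at most $V$. If $\ell$ is the length of the shortest separating gap, then
$$\theta_I\ge\frac2\pi\arccos\operatorname{sech}\frac{\pi\ell}{4b}. \tag{2}$$

**Every null interval helps.** Let $S'\subsetneq S$ be finite unions of intervals, both split by $I$. The strong maximum principle gives $V_{S'}>V_S$ on the connected set $\Omega\setminus S$. Each separating gap of $S'$ contains one of $S$, so $\theta_I$ is strictly larger for $S'$. Even a null interval far from $I$ improves the exponent.

**Scenario I of [1].** Its main effect has $S=[0,0.3]\cup[0.7,1]$. Take $r=1$ and $I=[0,1/2]$. The minimax errors for a regional interaction effect are as follows.

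| Covariance of $X$ | With the hierarchy | Without it |
|---|---|---|
| Matérn, any order | $n^{-1/2}$ | not root-$n$ |
| $1/\{1+25(s-t)^2\}$ | $n^{-\theta_I/2+o(1)}$, with $0.94<\theta_I<1$ | at least $(\log n)^{-C}$ |
| Gaussian kernel, any length scale | $(3/7)^{(1/2+o(1))\log n/\log\log n}$ | at least $(\log n)^{-C}$ |

The second row uses (2) with $b=0.1$ and $\ell=0.4$. For the third, $\nu=2$, and $V(\zeta)$ is half the Green function of the complement of $[0.2^2,0.5^2]$, evaluated at $(\zeta-1/2)^2$. This gives $\theta_I=V(1/2)=\frac12\log(7/3)$.

## 4. Discussion

Local sparsity and the hierarchy leave the slope functions hard to estimate, but they can make regional effects nearly or exactly root-$n$ estimable. The upper bounds in Theorem 2 use only three properties of the fit: a bounded norm, prediction error $n^{-1/2}e^{o(N_n)}$, and support eventually inside every $S^\delta$. We have not determined whether the MCP estimator of [1] has these properties in ill-posed designs.

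The results are asymptotic and are not uniform in $\beta^\circ$, since a flatter main effect takes longer to reveal its support. The $o(1)$ terms in Theorem 2 and the finite-sample behavior of the procedure remain to be studied.

## Appendix

### I. Lemmas 1–2 and remarks

Write $\Sigma_n=\Sigma+n^{-1}$, $|h|_n=\|\Sigma_n^{1/2}h\|$ and $\xi=\Sigma_n^{-1/2}\phi$. Then $E\|\xi\|^2=d_n$. Condition 2 and Minkowski's inequality, applied to the squared coordinates of $\xi$, give $E\|\xi\|^4\le Cd_n^2$.

**Lemma 1.** *We have $1/2\le d_n\le Cn^{1/3}$. In cases (a) and (b), $d_n\le C\log n$.*

*Proof.* Because of the intercept, $\Sigma$ has an eigenvalue at least $1$, so $d_n\ge1/2$. If $P$ is the orthogonal projection onto a closed subspace $\mathcal K'$, then
$$d_n\le\operatorname{codim}\mathcal K'+n\operatorname{tr}(P\Sigma P).$$

First let $\mathcal K'$ consist of the parameters with $\gamma=0$ whose slopes are orthogonal in $L^2$ to $\cos(\pi jt)$ for $0\le j<M$. Such slopes satisfy $\|\beta\|_2\le\|\beta'\|_2/(\pi M)$. Hence $\operatorname{tr}(P\Sigma P)=E\|P\phi\|^2\le CM^{-2}$. Take $M\asymp n^{1/3}$.

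In cases (a) and (b), $f(\lambda)\le Ce^{-c|\lambda|}$. Require instead orthogonality to the polynomials of degree below $M$. Taylor's formula gives $|\mathcal F\beta(\lambda)|\le e^{-M}\|\beta\|_2$ for $|\lambda|\le M/e^2$. Using Plancherel's identity for the other frequencies, we get $\|\beta\|_\Gamma^2\le Ce^{-cM}\|\beta\|_2^2$. The embedding $H\subset L^2$ is Hilbert–Schmidt, so $\operatorname{tr}(P\Sigma P)\le Ce^{-cM}$. Take $M$ to be a large multiple of $\log n$. ∎

**Lemma 2.** *With probability tending to one, the true $\psi$ belongs to $\mathcal C$, and $|\psi'-\psi|_n^2\le Cd_n\log n/n$ for all $\psi'\in\mathcal C$.*

*Proof.* The expected squared Hilbert–Schmidt norm of $\Sigma_n^{-1/2}(\hat\Sigma-\Sigma)\Sigma_n^{-1/2}$ is at most $Cd_n^2/n\to0$. Therefore
$$\hat d=\mathbb P_1\langle\phi,(\hat\Sigma+n^{-1})^{-1}\phi\rangle=(1+o_p(1))\,\mathbb P_1\|\xi\|^2=(1+o_p(1))\,d_n .$$

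For $\psi+h\in\mathcal B$, put $v=\langle\phi,h\rangle$ and $D(h)=\rho_\tau(\epsilon-v)-\rho_\tau(\epsilon)$. By Condition 1,
$$E\{D(h)\mid X,z\}=\int_0^v\!\!\int_0^sp(x)\,dx\,ds\ge c\min(v^2,|v|).$$
The Paley–Zygmund inequality gives $\Pr(|v|\ge\|h\|_\Sigma/2)\ge c$. Since $\|h\|_\Sigma$ is bounded, it follows that
$$ED(h)\ge c\|h\|_\Sigma^2\ge c(|h|_n^2-4R^2/n).$$

Let $t_n^2=Kd_n\log n/n$ and $Z=\sup_{|h|_n\le t_n}|(\mathbb P_1-E)D(h)|$. The function $D$ is 1-Lipschitz in $v$ and vanishes at $v=0$. Symmetrization and contraction thus give $EZ\le Ct_n(d_n/n)^{1/2}=o(t_n^2)$.

Consider feasible $h$, and take $K$ large. We have $\mathbb P_1D(h)\ge-Z$ when $|h|_n\le t_n$. With probability tending to one, $\mathbb P_1D(h)>2d_n\log n/n$ whenever $|h|_n=t_n$, and by convexity also whenever $|h|_n>t_n$. These bounds show that $Q(\psi)\le\min_{\mathcal B}Q+Z$ and that $\mathcal C\subset\{\psi':|\psi'-\psi|_n\le t_n\}$. ∎

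### II. Proof of Theorem 1

*Proof of Theorem 1(1).* Work on the event of Lemma 2. The main effect $\beta_0'$ of any member of $\mathcal C$ satisfies $\|\beta_0'-\beta^\circ\|_H\le2R$, and $\|\beta_0'-\beta^\circ\|_\Gamma\to0$ uniformly. Closed balls of $H$ are compact in $C[0,1]$, and $\|\cdot\|_\Gamma$ is continuous and vanishes on them only at zero. Hence $\|\beta_0'-\beta^\circ\|_\infty\le\eta_n$ for a deterministic sequence $\eta_n\to0$. Since $\psi\in\mathcal C$,
$$\{|\beta^\circ|>\eta_n\}\subset\hat A\subset S .$$

Fix $j_0\ge1/\delta$. Finitely many points where $\beta^\circ\ne0$ form a $1/j_0$-net of $S$. For large $n$ we therefore have
$$S\subset A_j\subset S^{1/j},\qquad \psi,\hat\psi\in\mathcal K(A_j)\qquad(j\le j_0). \tag{A.1}$$
Put $\Delta=\hat\psi-\psi$. By Condition 3 and the definition of $\omega_n$, we have $|L(\Delta)|\le C\sqrt n\,|\Delta|_n\,\omega_n(w,S^\delta)$ for all $w$ and $k$. Lemma 2 finishes the proof.

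*Proof of Theorem 1(2).* Condition on the first subsample, on the same event. Then $|\Delta|_n^2\le Cn^{-2/3}\log n$. Put $v=\langle\phi,\Delta\rangle$ and $J=E\{p(0)\phi\otimes\phi\}$, so that $c\Sigma\le J\le C\Sigma$.

Given $(X,z)$, the kernel weight in $\hat J$ has mean $p(0)+O(a_n+|v|)$ and second moment $O(1/a_n)$. Hölder's inequality, Condition 2 and Lemma 1 yield
$$\|\Sigma_n^{-1/2}(E\hat J-J)\Sigma_n^{-1/2}\|\le C(a_n+|\Delta|_n)\le Cn^{-1/4},$$
$$E\|\Sigma_n^{-1/2}(\hat J-E\hat J)\Sigma_n^{-1/2}\|_{\rm HS}^2\le Cd_n^2/(na_n)\le Cn^{-1/12},$$
$$E\|\Sigma_n^{-1/2}(\hat J-E\hat J)\Delta\|^2\le Cd_n|\Delta|_n^2/(na_n)=o(1/n).$$
With probability tending to one, it follows that
$$c\Sigma_n\le\hat J+n^{-1}\le C\Sigma_n,\qquad\|\Sigma_n^{-1/2}(\hat J-J)\Delta\|\le n^{-1/2}.$$
Condition also on the second subsample, on this event. The number $s_j$ is the norm of $L$ on $\mathcal K(A_j)$ for the inner product given by $\hat J+n^{-1}$. Thus $|u_j|_n\le Cs_j$ and $s_j\le C\sqrt n\,\omega_n(w,A_j)$.

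For $j\le j_0$, (A.1) gives $L(\Delta)=\langle u_j,(\hat J+n^{-1})\Delta\rangle$. Also, $\tau-\Pr(\epsilon\le v\mid X,z)=-p(0)v+O(v^2)$. Hence
$$ET_j-L(\psi)=\langle u_j,(\hat J-J)\Delta\rangle+n^{-1}\langle u_j,\Delta\rangle+O(|u_j|_n|\Delta|_n^2).$$
Each term is $O(s_jn^{-1/2})$. For the middle one, use $\|u_j\|\le\sqrt n|u_j|_n$ and $\|\Delta\|\le2R$. The variance of $T_j$ is $O(s_j^2/n)$, so
$$E\{T_j-L(\psi)\}^2\le Cs_j^2/n\qquad(j\le j_0). \tag{A.2}$$

Write $L=L(\psi)$. For every $x$, we have $|\Pi_jx-L|\le\max\{|x-L|,\operatorname{dist}(L,\mathcal I_j)\}$. Since $\Pi_{j_0}$ takes values in $\mathcal I_{j_0}$,
$$|\hat L-L|\le|T_{j_0}-L|+n^{-1/2}s_{j_0}\log(e+s_{j_0})+\max_{j<j_0}\operatorname{dist}(L,\mathcal I_j).$$
The first two terms have the asserted order. If $s_j=0$, then $T_j=L$. Otherwise (A.2) gives
$$\Pr\{\operatorname{dist}(L,\mathcal I_j)>Mn^{-1/2}\}\le C\{\log(e+s_j)+M/s_j\}^{-2},$$
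which tends to zero as $M\to\infty$, uniformly in $s_j$. So the last term is $O_p(n^{-1/2})$.

*Proof of Theorem 1(3).* Take normal errors independent of the covariates. Let $\psi^\circ$ have main effect $\beta^\circ$ and all other entries zero. For $\beta$ admissible in $\omega_n(w,S)$, let $h$ have $k$th slope $c_0\beta$ and all other entries zero. For small $c_0$, both $\psi^\circ$ and $\psi^\circ+h$ lie in $\Theta_n$. The Kullback–Leibler divergence between their sample laws is at most $Cn\|h\|_\Sigma^2\le Cc_0^2$. Their total variation distance is then below $1/2$, which implies $\mathcal R_n(w)\ge c_0|\int w\beta|/2$. ∎

### III. Proof of Theorem 2

Let $\mathcal H$ consist of the functions $g(t)=\int e^{i\lambda t}\tilde g(\lambda)d\lambda$ with $\|g\|_{\mathcal H}^2=\int|\tilde g|^2/f<\infty$, where $\tilde g=0$ wherever $f=0$. Put
$$\|v\|_{*,A}=\sup\Big\{\Big|\int v\beta\Big|:\beta\in H(A),\ \|\beta\|_H\le1\Big\}.$$

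**Lemma 3.** $\ \omega_n(w,A)\asymp\inf_{g\in\mathcal H}\{\|w-g\|_{*,A}+n^{-1/2}\|g\|_{\mathcal H}\}$.

*Proof.* The upper bound on $\omega_n$ follows from $|\int g\beta|=|\int\tilde g\,\mathcal F\beta|\le C\|g\|_{\mathcal H}\|\beta\|_\Gamma$.

Conversely, embed $H(A)$ in $H\oplus L^2(\mathbb R;\mathbb C)$ by $\beta\mapsto(\beta,\sqrt{nf}\,\mathcal F\beta)$. The Hahn–Banach and Riesz theorems give $v$ and $a$ with $\|v\|_H+\|a\|_2\le C\omega_n(w,A)$ and
$$\int w\beta=\langle v,\beta\rangle_H+\operatorname{Re}\int a\sqrt{nf}\,\mathcal F\beta\qquad(\beta\in H(A)).$$
Take $g(t)=\operatorname{Re}\int e^{i\lambda t}a\sqrt{nf}\,d\lambda$. Since $f$ is even, $\|g\|_{\mathcal H}\le\sqrt n\|a\|_2$. ∎

We record some facts about $V$. On unbounded domains we use the maximum principle for subharmonic functions that are bounded above [15].

The function $V$, set to zero on $S$, is continuous, subharmonic and symmetric about the real axis. The sets $\{V\le s\}$ with $s<\bar V$ are compact in $\Omega$. In case (b), this follows from $V=\log|\zeta|+O(1)$ at infinity. In case (a), it follows from the two comparisons $1-V\le\operatorname{Re}e^{\pi(1\pm\zeta)/(2b)}$.

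Let $V^{(b)}$ denote the potential for the strip of half-width $b$. Since $V^{(b)}\ge|\operatorname{Im}\zeta|/b$, the maximum principle gives, on the narrower strip,
$$V^{(b_1)}\le(b_2/b_1)V^{(b_2)}\qquad(b_1<b_2). \tag{A.3}$$

By Cauchy–Schwarz, every $g\in\mathcal H$ extends holomorphically to $\Omega$, with
$$|g(\zeta)|+|g'(\zeta)|\le\|g\|_{\mathcal H}\,\mathcal M(|\operatorname{Im}\zeta|),\qquad \mathcal M(x)^2=\int(1+|\lambda|)^2e^{2|\lambda|x}f\,d\lambda .$$
In case (a), $\mathcal M(x)$ is finite for $x<b$. In case (b), Young's inequality gives $\log\mathcal M(x)=o(x^\sigma)$ as $x\to\infty$, for every $\sigma>\nu^*$.

**Lemma 4.** *Let $c_n$ be constant on each component of $S$, with $|c_n|\le C\sqrt n$. If $\|g_n\|_{\mathcal H}\le C\sqrt n$ and $\|g_n-c_n\|_{*,S}\le C$, then $\log|g_n'|\le(V+o(1))N_n$ uniformly on compact subsets of $\Omega$.*

*Proof.* We first prove a growth bound. Let $A$ be $S$ or one of its components. Suppose that $F_n$ is holomorphic on $\Omega$, that $|F_n|\le C$ on $A$, and that
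$$|F_n(\zeta)|\le C\sqrt n\,(1+|\zeta|)^{2r}\mathcal M(|\operatorname{Im}\zeta|). \tag{A.4}$$
We claim that, locally uniformly,
$$\log|F_n|\le(V_A+o(1))N_n. \tag{A.5}$$

In case (a), take $b_1<b$. On the closed strip of half-width $b_1$, the function $F_n(\zeta)e^{-\zeta^2}$ is $O(\sqrt n)$, and on $A$ it is $O(1)$. The maximum principle and (A.3) bound its log-modulus by $C+(b/b_1)N_nV_A$. Let $b_1\uparrow b$.

In case (b), take $\sigma>\nu^*$ and $T=(\log n)^{1/\sigma}$. On $|\zeta|=T$, we have $\log|F_n|\le(\frac12+o(1))\log n$ and $V_A\ge\log T-C$. The maximum principle gives $\log|F_n|\le C+(\sigma/\nu^*+o(1))N_nV_A$ in this disc. Let $\sigma\downarrow\nu^*$. This proves (A.5).

Now fix a component $A$ of $S$, and regard $c_n$ as its value there. Let $F_n$ solve $F_n^{(2r)}=g_n-c_n$, with the derivatives of orders $0,\dots,r-1$ vanishing at both ends of $A$. It is a $2r$-fold primitive minus a Hermite interpolation polynomial with coefficients $O(\sqrt n)$. So it is holomorphic on $\Omega$ and satisfies (A.4).

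The real and imaginary parts of $F_n1_A$ belong to $H(S)$. Integration by parts and Poincaré's inequality give
$$\|F_n^{(r)}\|_{L^2(A)}^2=\Big|\int_A(g_n-c_n)\overline{F_n}\Big|\le C\|F_n^{(r)}\|_{L^2(A)} .$$
Thus $|F_n|\le C$ on $A$.

For any $\eta>0$, (A.5) now gives $|F_n|\le e^{\eta N_n}$ on a fixed complex neighborhood of $A$, for large $n$. Cauchy's estimate for $g_n'=F_n^{(2r+1)}$, applied on each component, shows that $m_n=\max(1,\sup_S|g_n'|)=e^{o(N_n)}$. Finally, apply (A.5) to $g_n'/m_n$ with $A=S$. ∎

**Lemma 5.** *Let $W$ be holomorphic on $\{V<s_1\}$, and let $0<s<s_1<\bar V$. There is $\delta>0$ such that $\omega_n(W,S^\delta)\le e^{-sN_n}$ for large $n$.*

*Proof.* We use Hörmander's theorem [16, Theorem 4.4.2]. If $\varphi$ is subharmonic on an open set $\Omega'\subset\mathbb C$, the equation $\bar\partial u=v$ has a solution with
$$\int_{\Omega'}|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int_{\Omega'}|v|^2e^{-\varphi}$$
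whenever the right side is finite. The integrals are with respect to area.

Fix $s_0\in(s,s_1)$ and a smooth cutoff $\chi$, compactly supported in $\{V<s_1\}$, that equals $1$ near $\{V\le s_0\}$. Make the following choices.

- In case (a), take $b'>b$ with $s'=s_0b/b'>s$. Let $\Omega'$ be the strip of half-width $b'$, and let $U=V^{(b')}$.
- In case (b), let $\Omega'=\mathbb C$, $U=V$ and $s'=s_0$.

In both cases $U\ge s'$ on the support of $\bar\partial\chi$, using (A.3) in case (a).

Let $\kappa=\kappa_n\to\infty$, and let $m$ be an entire function with $|\log|m||=o(\kappa)$ on the support of $\chi$. Both are specified below. Solve $\bar\partial u=(W/m)\bar\partial\chi$ with $\varphi=2\kappa U$. This gives
$$\int_{\Omega'}|u|^2e^{-2\kappa U}(1+|\zeta|^2)^{-2}\le e^{-2\kappa s'+o(\kappa)}. \tag{A.6}$$
The functions $P=\chi W/m-u$ and $g=mP$ are holomorphic on $\Omega'$.

Choose a small $\eta>0$ with $(1-\eta)(s'-\eta)>s$. Choose $\delta$ so that $U\le\eta$ and $\chi=1$ within distance $2\delta$ of $S$. There $u$ is holomorphic and $W-g=mu$. The mean value inequality on discs of radius $\delta$ gives
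$$\sup_{S^\delta}|W-g|\le e^{-\kappa(s'-\eta)+o(\kappa)}.$$
Both choices of $\kappa$ below make this $o(e^{-sN_n})$. By Lemma 3, it remains to show that $n^{-1/2}\|g\|_{\mathcal H}=o(e^{-sN_n})$.

*Case (a).* Take $\kappa=N_n$ and $m(\zeta)=e^{-\zeta^2}$. Since $U\le1$, (A.6) gives $\int_{\Omega'}|g|^2\le e^{2\kappa(1-s')+o(\kappa)}$. For $b<b''<b'$, the Paley–Wiener theorem for strips gives $\int|\tilde g|^2e^{2b''|\lambda|}d\lambda\le C\int_{\Omega'}|g|^2$. Moreover $1/f\le Ce^{2b''|\lambda|}$. Therefore $n^{-1/2}\|g\|_{\mathcal H}\le e^{-(s'-o(1))N_n}$.

*Case (b).* Take $\kappa=\lfloor(1-\eta)N_n\rfloor$. If $\nu<\infty$, choose $\nu_1>\nu$ with $(1-\eta)(1-1/\nu_1)\nu^*<1$, and put $\Lambda=\kappa^{1/\nu_1}$. If $\nu=\infty$, put $\nu_1=\infty$ and fix $\Lambda>0$ with $f(\Lambda)>0$. Either way, $1/f(\Lambda)\le e^\kappa$ for large $n$. Set
$$a=\frac{\Lambda}{\kappa+1}\to0,\qquad m(\zeta)=\Big(\frac{\sin a\zeta}{a\zeta}\Big)^{\kappa+1}.$$
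On compact sets, $|\log|m||=O(\kappa a^2)=o(\kappa)$, as required.

Since $0\le V\le\log(1+|\zeta|)+C$, (A.6) gives $\int_{\mathbb C}|P|^2(1+|\zeta|)^{-2\kappa-4}\le C^\kappa$. Thus $P$ is a polynomial of degree at most $\kappa$, with coefficients bounded by $C^\kappa$.

For real $t$ and $a\le1$, we have $|\sin(at)/(at)|\le2/\{a(1+|t|)\}$. Hence $\|g\|_{L^2(\mathbb R)}\le C^\kappa a^{-\kappa-1}$. The function $g$ has exponential type at most $\Lambda$, so $\tilde g$ is supported in $[-\Lambda,\Lambda]$ and $\|g\|_{\mathcal H}\le Cf(\Lambda)^{-1/2}\|g\|_{L^2(\mathbb R)}$. It follows that
$$\log\|g\|_{\mathcal H}\le(1-1/\nu_1+o(1))\,\kappa\log\kappa\le(\tfrac12-c)\log n .$$
This suffices, because $N_n=o(\log n)$. ∎

*Proof of Theorem 2(2).* Lemma 5 shows that the lower limit is at least $\theta(w)$. If $w$ is real analytic near $S$, it agrees with its continuation on a small $S^\delta$. The claim about $\int w\hat\beta_k$ then follows from Theorem 1(1) and Lemmas 1 and 5, because $d_n\log n=e^{o(N_n)}$.

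A fixed test function gives $\omega_n(w,S)\ge cn^{-1/2}$, so the lower limit is at most $\bar V$. Now suppose that $\omega_n(w,S)\le e^{-sN_n}$ for all large $n$, where $0<s<\bar V$. We show that $s\le\theta(w)$.

Lemma 3 provides $g_n$ with $\|w-g_n\|_{*,S}+n^{-1/2}\|g_n\|_{\mathcal H}\le Ce^{-sN_n}$. Apply Lemma 4 to $e^{sN_n}(g_{2n}-g_n)$ with $c_n=0$. This yields
$$|g_{2n}'-g_n'|\le\exp\{-(s-V-o(1))N_n\}$$
locally uniformly. Since $N_{2^j}\ge cj/\log j$, the derivatives $g'_{2^j}$ converge locally uniformly on $\{V<s\}$.

Each component of $\{V<s\}$ meets $S$. Otherwise $V$ would be harmonic on that relatively compact component and equal to $s$ on its boundary, which is impossible. The component therefore contains an interval of $S$. For a fixed bump $\beta$ of integral one in that interval, $\int g_{2^j}\beta$ converges.

Hence $g_{2^j}$ itself converges locally uniformly on $\{V<s\}$ to a holomorphic function $W$. As $\|w-W\|_{*,S}=0$, we have $W=w$ almost everywhere on $S$, and so $s\le\theta(w)$. This proves the formula for the lower limit. The impossibility statement follows from Theorem 1(3).

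*Proof of Theorem 2(1).* We first show that $\theta(1_I)\ge\theta_I$. Suppose that a path in $\{V<\theta_I\}$ joins $S\cap I$ to $S\setminus I$. Between its endpoints lies a separating gap, and hence a real point $x$ with $V(x)\ge\theta_I$.

The path and its reversed mirror image form a closed curve in $\{V<\theta_I\}$ with odd winding number about $x$. So $x$ lies in a bounded component of the complement of the curve. That component lies in $\Omega$, because $\Omega$ is convex. Subharmonicity now gives $V(x)<\theta_I$, a contradiction.

We may thus continue $1_I$ from $S$ to a locally constant function on $\{V<\theta_I\}$. Part (2) then gives all the upper bounds. In particular, $\omega_n=\omega_n(1_I,S)\to0$.

For the lower bound, Lemma 3 provides $g_n$ with $\|1_I-g_n\|_{*,S}+n^{-1/2}\|g_n\|_{\mathcal H}\le C\omega_n$. Since $\omega_n\ge cn^{-1/2}$, Lemma 4 applies to $g_n/\omega_n$ with $c_n=1_I/\omega_n$. Hence $|g_n'|\le\omega_ne^{(V+o(1))N_n}$ on $[0,1]$.

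Take a separating gap that attains the minimum defining $\theta_I$. Test $1_I-g_n$ against fixed nonnegative bumps in the two adjacent components. For large $n$, this produces a point in each component such that the values of $\operatorname{Re}g_n$ at the two points differ by at least $1/2$. Between these points $V\le\theta_I$. Integrating $g_n'$ gives
$$1/2\le\omega_ne^{(\theta_I+o(1))N_n}.$$
Theorem 1(3) completes the proof. ∎

### IV. Proofs of Theorems 3 and 4

The following construction is classical [17].

**Lemma 6.** *Let $\Phi\ge0$ be nondecreasing and unbounded on $[0,\infty)$, with $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda<\infty$. For every $\delta>0$, there is a symmetric probability measure $\mu$ on $[-\delta,\delta]$ with $|\mathcal F\mu(\lambda)|\le Ce^{-\Phi(|\lambda|)}$.*

*Proof.* Let $\lambda_j=\inf\{\lambda\ge1:\Phi(\lambda)\ge j\}$. Then $\sum_{j\ge1}1/\lambda_j\le\int_1^\infty\Phi\lambda^{-2}d\lambda$. Choose $j_0$ with $\sum_{j>j_0}e/\lambda_j\le\delta$. Let $\mu$ be the convolution of the uniform laws on $[-e/\lambda_j,e/\lambda_j]$ for $j>j_0$. For $|\lambda|\ge1$, at least $\Phi(|\lambda|)-j_0-1$ factors of $\mathcal F\mu(\lambda)$ have modulus at most $1/e$. ∎

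*Proof of Theorem 3.* Assume (1). Choose $\delta$ so that the relative boundary of $I$ is at distance more than $2\delta$ from $S$. Apply Lemma 6 with $\Phi=\frac12\log\{f(0)/f\}$. Let $I'$ be $I$, prolonged by one unit past $0$ or $1$ if it contains that point.

Then $g=\mu*1_{I'}$ equals $1_I$ on $S^\delta$, and $\|g\|_{\mathcal H}^2\le C\int|\mathcal F1_{I'}|^2<\infty$. Lemma 3 gives $\omega_n(1_I,S^\delta)\le Cn^{-1/2}$, and Theorem 1(2) applies.

Conversely, suppose that $\mathcal R_n(1_I)=O(n^{-1/2})$. Theorem 1(3) and Lemma 3 give a bounded sequence $g_n$ in $\mathcal H$ with $\|1_I-g_n\|_{*,S}\to0$. A weak limit $g\in\mathcal H$ is continuous and equals $1_I$ on the interior of $S$.

Convolve $g$ with a narrow uniform density. The result equals $0$ on one interval and $1$ on another. It is the Fourier transform of a finite complex measure $\mu\neq0$. Monotonicity of $f$ and Cauchy–Schwarz give $|\mu|([x,\infty))\le Cf(x)^{1/2}$ for $x\ge0$.

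Levinson's theorem [18, Chapter VII] states that if the Fourier transform of a nonzero finite measure $\mu$ vanishes on an interval, then
$$\int_0^\infty\frac{\log|\mu|([x,\infty))}{1+x^2}\,dx>-\infty .$$
This implies (1). ∎

*Proof of Theorem 4(1) and (2).* Under either hypothesis of part (1), the two-point argument of Theorem 1(3) gives $\mathcal R_n(1_I)\ge c\,\omega_n(1_I,A)$ for a small closed interval $A$ centered at $t_0$. If this were $O(n^{-1/2})$, the weak limit argument above would give a continuous function equal to $1_I$ almost everywhere on $A$. That is impossible.

Now let $f\le Ce^{-|\lambda|^\alpha}$. Apply Lemma 6 with $\Phi(\lambda)=\lambda^\alpha$ and a small $\delta$. The density $\varphi$ of $\mu*\mu$ is smooth, and $\varphi(0)>0$. Put $\Lambda=2(\log n)^{1/\alpha}$ and
$$\beta(t)=\Lambda^{-r-1}\frac{d}{dt}\big[\varphi(t-t_0)\cos\{\Lambda(t-t_0)\}\big]\in H(A).$$
Then $\|\beta\|_H\le C$, $\|\beta\|_2\asymp\Lambda^{-r}$ and $|\int_I\beta|=\varphi(0)\Lambda^{-r-1}$.

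For $|\lambda|\le\Lambda/2$ we have $|\mathcal F\beta(\lambda)|\le C/n$, and for $|\lambda|>\Lambda/2$ we have $f(\lambda)\le C/n$. Thus $n\|\beta\|_\Gamma^2\le C$, which proves part (1). Placing $t_0$ in the interior of $S$ and using the same two-point argument proves part (2).

*Proof of Theorem 4(3).* Let $\theta<\theta'$ be the exponents for $S$ and $S'$. The inequality is strict by Section 3. Take independent normal errors, suppose that a linear estimator attains both rates, and fix $0<s<\theta<s'<\theta'$.

Given the covariates, the estimator is normal with variance proportional to $\sum_ia_i^2$. Its accuracy for $S'$ therefore forces $\sum_ia_i^2\le n^{-s'}$ with probability tending to one.

Let $h$ have $k$th slope $\beta\in H(S)$, with $\|\beta\|_H\le c_0$, and all other entries zero. Couple the samples under $\psi^\circ$ and $\psi^\circ+h$ through the same covariates and errors. Accuracy for $S$ gives
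$$\Big|\sum_ia_i\langle\phi_i,h\rangle-\int_I\beta\Big|\le n^{-s/2}$$
with probability tending to one, uniformly in $\beta$. Also, $\sum_i\langle\phi_i,h\rangle^2\le2n\|h\|_\Sigma^2$ with probability at least $1/2$. For large $n$ the three events intersect, and Cauchy–Schwarz gives
$$\Big|\int_I\beta\Big|\le n^{-s/2}+Cn^{(1-s')/2}\|\beta\|_\Gamma .$$
Hence $\omega_m(1_I,S)\le Cn^{-s/2}$ for $m=\lceil n^{1-s'+s}\rceil$. Theorem 2(1) then requires $(1-s'+s)\theta\ge s$. Letting $s\uparrow\theta$ gives $s'\le\theta$, a contradiction. ∎
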